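# Average Consensus: How Far a Little Learning Goes

Claude

*Autonomous unpublished manuscript*

### A tight quartic bound for affine rules of finite memory and finite reach

**Abstract.** Anonymous agents in a changing network must broadcast their messages before they know how many neighbors will hear them. To compute the average of their inputs, they can learn their averaging weights from the degrees they have seen. The MaxMetropolis algorithm of Charron-Bost and Lambein-Monette does so. It reaches precision $\varepsilon$ in $O(n^4\log n+n^3\log(1/\varepsilon))$ rounds, over networks of $n$ agents that are bidirectional and connected in each round.

We show that this bound is tight for MaxMetropolis and cannot be improved by a broad class of learning strategies. Consider any affine, average-preserving rule that solves the problem without knowing $n$. Suppose that it learns its weights from the topology alone, with finite memory, and relays what it learns over a bounded number of links. For all large $n$, the rule needs $\Omega(n^4\log n+n^3\log(1/\varepsilon))$ rounds, and on binary inputs its estimates can drift $n^{\Omega(n)}$ apart. The hidden constants do not depend on the rule. If either the memory restriction or the relaying restriction is lifted, nearly cubic time is possible.

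## 1 Introduction

### 1.1 Learning the weights

In the *average consensus* problem, each of $n$ agents holds an input $\mu_i\in\mathbb R$ and maintains an estimate $x_i(t)$ that should converge to the mean of the inputs. A common method lets neighbors exchange a fraction of the difference between their estimates. The Metropolis rule [14] takes this fraction to be the inverse of the larger of the two degrees, and converges in $O(n^2\log(n/\varepsilon))$ rounds. When links change in every round, however, an agent does not know the current degrees of its neighbors.

Charron-Bost and Lambein-Monette [5, 6] replace the current degree of each agent by its largest past degree. Their algorithm, MaxMetropolis, needs no identifiers and no knowledge of the network, and stores one integer besides the estimate. An agent that meets more neighbors than it expected may overreact, but this happens only finitely often.

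Their analysis multiplies together the worst possible effects of all overreactions, and then assumes the slowest possible recovery. This gives a quartic bound that looks pessimistic. They also point out that their strategy is a crude one, since an agent never revises its parameter downwards. One may therefore hope for a better analysis, or for a better strategy in which agents forget old degrees, withdraw after a surprise, or warn the agents around them.

### 1.2 Contribution

We study *learning rules*. These are affine, average-preserving updates whose weights are computed from auxiliary states. The states depend on the past topology, but neither on the estimates nor on prior knowledge of $n$. Weights may be arbitrary real numbers. A rule has *finite memory* if it uses finitely many states for each $n$. It has *reach* $r$ if information about a degree crosses at most $r$ links. MaxMetropolis has finite memory and reach $0$.

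Our main result, Theorem 4, gives an absolute constant $c>0$ with the following property. Every learning rule of finite memory and finite reach that solves average consensus has, for all large $n$, an execution in which

- the disagreement grows by a factor of $n^{cn}$, and
- reaching precision $\varepsilon$ takes at least $c\,n^3\big(n\log n+\log(1/\varepsilon)\big)$ rounds.

This matches the upper bounds of [5] in both $n$ and $\varepsilon$, logarithmic factor included. MaxMetropolis is thus optimal in this class up to a constant factor. The result extends to differentiable nonlinear updates with finite convergence times (Corollary 11).

A single overreaction multiplies the disagreement by $\Omega(n)$. The difficulty is to compound $\Omega(n)$ of them, because the agents that hold the amplified values are exactly those that have learned to be careful. We show that any correct rule can be forced to pass a constant fraction of those values to agents that have learned nothing (Lemma 9).

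We also check that both restrictions are needed. There is a learning rule of finite memory with convergence time $O(n^3\log(n/\varepsilon))$, and one of reach $0$ with convergence time $O(n^3\log^3(n/\varepsilon))$.

### 1.3 Related works

The closest general lower bound is that of Olshevsky and Tsitsiklis [11]: smooth averaging rules that store one real number per agent need $\Omega(n^2\log(1/\varepsilon))$ rounds. Our Corollary 11 uses their linearization argument. Nedić et al. [10] use circulant matrices to show that weights of size $\eta$ can require $\Omega((n^2/\eta)\log(1/\varepsilon))$ rounds. This gives a cubic lower bound for MaxMetropolis once every agent has seen degree $n$, and their calculation underlies our Lemma 10. We know of no earlier bound above cubic for that algorithm.

Stars whose centers keep changing were used by Avin, Koucký and Lotker [2] against random walks, and by Olshevsky and Tsitsiklis [12] against the EqualNeighbor rule. Those constructions each defeat one convex rule, whereas ours adapts to an unknown rule. Keeping anonymous agents indistinguishable through symmetry goes back to Angluin [1]. Negative weights, which we allow, are known to help on fixed graphs [13].

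Our theorem concerns a class of rules, and faster algorithms exist outside it. Di Luna and Viglietta [7] compute the average in linear time by exchanging large history trees. Blanc, Di Luna and Viglietta [4] use one-bit messages, given a bound on $n$. Their lower bounds come from limited bandwidth, which we do not restrict. With a leader, Kowalski and Mosteiro [9] and Berenbrink et al. [3] count the agents by averaging with increasing guesses of $n$, the latter in $O(n^3\log n)$ rounds. The two rules of Section 5 borrow the devices of increasing guesses, flooding, and setting aside agents of excessive degree from that line of work.

Section 2 fixes the model, and Section 3 defines learning rules. Section 4 proves the lower bound, Section 5 examines its hypotheses, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Mathematical toolbox

Logarithms are natural unless a base is shown. For $\boldsymbol x\in\mathbb R^n$, let $\operatorname{diam}\boldsymbol x=\max_i x_i-\min_i x_i$. The *spread* of a set of agents is the difference between its largest and smallest estimates. We use the following standard fact in Section 5.

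**Lemma 1.** *Let $\boldsymbol L$ be the Laplacian of a connected graph on $n$ vertices whose degrees are at most $Q/2$. If $\boldsymbol x$ has mean zero, then*
$$\|(\boldsymbol I-\boldsymbol L/Q)\boldsymbol x\|_2\le\Big(1-\frac1{Qn^2}\Big)\|\boldsymbol x\|_2 .$$

Indeed, the nonzero eigenvalues of $\boldsymbol L$ are at most $Q$, and at least $2-2\cos(\pi/n)\ge n^{-2}$ [8].

### 2.2 Computing model

We use the model of [5]. Agents are deterministic and anonymous, and they start together. In each round $t\ge1$, every agent broadcasts a message, receives those of its neighbors in a graph $\mathbb G(t)$, and updates its variables. The class $\mathcal G$ consists of all sequences of reflexive, bidirectional, connected graphs on a fixed finite set of agents.

The neighborhood $N_i(t)$ contains $i$, and the degree is $d_i(t)=|N_i(t)|$. The other members of $N_i(t)$ are the *proper* neighbors of $i$. We omit self-loops when describing graphs.

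An algorithm *solves average consensus* if all estimates converge to the mean of $\boldsymbol x(0)=\boldsymbol\mu$, for every input and every dynamic graph in $\mathcal G$. Its *convergence time* $T_n(\varepsilon)$ is the least $T$ such that
$$\operatorname{diam}\boldsymbol x(t)\le\varepsilon\operatorname{diam}\boldsymbol\mu\qquad\text{for all }t\ge T$$
in every execution with $n$ agents. Its *overshoot* $\mathrm{Ov}_n$ is the supremum of $\operatorname{diam}\boldsymbol x(t)/\operatorname{diam}\boldsymbol\mu$ over all rounds of all such executions with nonconstant input.

## 3 Learning rules for average consensus

### 3.1 Rules, memory, and reach

In a *learning rule*, agent $i$ holds and broadcasts an estimate $x_i$ and a *state* $q_i$. All agents start in the same state. Let $M_i(t)$ be the multiset of states $q_j(t-1)$ for $j\in N_i(t)$. The new state $q_i(t)$ is a function of $q_i(t-1)$ and $M_i(t)$, and
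$$x_i(t)=x_i(t-1)+\sum_{j\in N_i(t)\setminus\{i\}}a_{ij}(t)\,\big(x_j(t-1)-x_i(t-1)\big),\tag{1}$$
where $a_{ij}(t)=a\big(q_i(t-1),q_j(t-1),M_i(t)\big)\in\mathbb R$. Neither the initial state nor these functions depend on $n$. We require the rule to be *average-preserving*: in every round of every execution, the linear map (1) preserves the sum of the entries of every vector.

This requirement forces the weights to be symmetric and to ignore the current neighborhood. Let $w(q,q')$ be the weight that an agent in state $q$ gives to an agent in state $q'$ that is its only proper neighbor.

**Lemma 2.** *If $n\ge4$, any two distinct neighbors in round $t$ satisfy*
$$a_{ij}(t)=a_{ji}(t)=w\big(q_i(t-1),q_j(t-1)\big).$$

*Proof.* Fix the first $t-1$ rounds, write $w_{ij}$ for the right-hand side, and let the graph of round $t$ vary. If $\{i,j\}$ is a bridge, apply (1) to the indicator vector of the side containing $i$. The sum changes by $a_{ji}-a_{ij}$, so $a_{ij}=a_{ji}$ on bridges.

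Suppose that $i$ has a proper neighbor $k\ne j$. Attaching all non-neighbors of $i$ to $k$ gives a tree in which $i$ has the same neighborhood and $j$ is a leaf. Hence $a_{ij}=w_{ji}$. Applying this to both ends of an inner edge $\{i,j\}$ of a Hamiltonian path gives $w_{ji}=w_{ij}$. Finally, if $j$ is the only proper neighbor of $i$, then $a_{ij}=w_{ij}$ by definition. ∎

A rule has **finite memory** if, for each $n$, only finitely many states occur in executions with $n$ agents. Their number may grow arbitrarily fast with $n$.

A rule has **reach** $r$ if its state consists of registers $q^0,\dots,q^r$ with the following property. The new value of $q_i^k$ is a function of $(q_i^0,\dots,q_i^k)$ and of the multiset of received tuples $(q_j^0,\dots,q_j^{k-1})$. For $k=0$ these tuples are empty, so the multiset reveals just the degree. A rule has *finite reach* if it has reach $r$ for some integer $r\geq 0$.

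Write $q|_\rho$ for the first $\rho$ registers of $q$. We will use reach through the following consequence.

> **(R)** For $1\le\rho\le r+1$, the tuple $q_i(t)|_\rho$ is determined by $q_i(t-1)|_\rho$ and by the multiset of tuples $q_j(t-1)|_{\rho-1}$, $j\in N_i(t)$.

### 3.2 Example rules

MaxMetropolis is the rule
$$q_i(0)=2,\qquad q_i(t)=\max\big(q_i(t-1),d_i(t)\big),\qquad w(q,q')=\frac1{\max(q,q')}.$$
It has finite memory and reach $0$. So do its variants with sliding windows, or with timers whose length depends on the degrees seen. A variant in which agents also track the largest degree reported from within $r$ hops has reach $r$.

The analysis of MaxMetropolis in [5, Section 5] gives the following inequality, once all degrees are bounded by $n$.

**Proposition 3** ([5]). *Every execution of MaxMetropolis over $\mathcal G$ with $n\ge2$ agents satisfies*
$$\operatorname{diam}\boldsymbol x(t)\le2\sqrt n\,(n/2)^{2n}\,(1-n^{-3})^{t-n^2}\operatorname{diam}\boldsymbol\mu .$$

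## 4 The quartic lower bound

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every learning rule of finite memory and finite reach that solves average consensus over $\mathcal G$, there is an $n_0$ such that, for all $n\ge n_0$ and $\varepsilon\in(0,1)$,*
$$T_n(\varepsilon)\ge c\,n^3\big(n\log n+\log(1/\varepsilon)\big)\qquad\text{and}\qquad \mathrm{Ov}_n\ge n^{cn}.$$
*For each such $n$, a single execution with inputs in $\{0,1\}$ witnesses all these bounds.*

Together with Proposition 3, this determines the complexity of MaxMetropolis.

**Corollary 5.** *For large $n$ and all $\varepsilon\in(0,1)$, MaxMetropolis has $T_n(\varepsilon)=\Theta\big(n^4\log n+n^3\log(1/\varepsilon)\big)$ and $\mathrm{Ov}_n=n^{\Theta(n)}$.*

Fix a rule as in the theorem, with reach $r$, and take $n$ large in terms of the rule. We choose each graph after looking at the execution so far. Since the rule is deterministic, this simply defines a member of $\mathcal G$.

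The execution maintains a large *pool* of agents that have seen no sign of an unusual degree. In each stage, a few agents leave the pool and amplify its spread, and the amplified spread is then passed back to the pool. After $\Theta(n)$ stages, we make the spread decay slowly.

### 4.1 Technical preliminaries

#### 4.1.1 The reference execution

If every agent has exactly four proper neighbors in every round, then all agents go through the same states $s(0),s(1),\dots$, whatever the size of the network. Let $w_t=w(s(t-1),s(t-1))$.

**Lemma 6.** *There are $\kappa\in(0,1/2]$ and an integer $p\geq 1$ such that any $p$ consecutive rounds include one with $|w_t|\ge\kappa$.*

*Proof.* All states $s(t)$ occur on the complete graph with five agents, so there are finitely many of them. As $s(t)$ determines $s(t+1)$, the sequence $(w_t)$ is eventually periodic. It suffices to show that it is not eventually zero.

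Suppose that $w_t=0$ for all $t>t_0$. Take a fixed connected $4$-regular graph with two agents at distance greater than $t_0$, such as the square of a long cycle. Give input $1$ to one of these two agents and $0$ to everyone else. The other agent keeps the estimate $0$ forever, although the mean is positive. This contradicts correctness. ∎

This is our only use of finite memory.

#### 4.1.2 Cells and lifts

Choose an agent $z_0$, the *anchor*. Group the other agents into *cells* of four. The at most three agents left over will always be leaves attached to the anchor. Denote the agents of a cell $v$ by $(v,\alpha)$, with $\alpha\in\mathbb Z_4$.

Let $H$ be a connected simple graph whose vertices are the cells and the anchor. Its *lift* is the communication graph with the following edges:

- $(u,\alpha)$ is joined to $(v,\alpha)$ whenever the cells $u,v$ are adjacent in $H$;
- $z_0$ is joined to all four agents of each cell adjacent to it in $H$;
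- a cell with $1$, $2$ or $3$ neighbors in $H$ carries, respectively, a complete graph, the cycle $\alpha\sim\alpha\pm1$, or the matching $\alpha\sim\alpha+2$.

The lift is connected. If a cell has at most four neighbors in $H$, each of its agents has *exactly* four proper neighbors.

Our input and all our graphs will be invariant under the rotation $\alpha\mapsto\alpha+1$. The agents of a cell $v$ therefore share a state $q_v$ and an estimate $x_v$, and edges inside a cell contribute nothing to (1). When we *play* $H$, meaning that we use its lift for one round, every cell obeys
$$x_v\leftarrow x_v+\sum_{u\text{ adjacent to }v\text{ in }H}w(q_v,q_u)\,(x_u-x_v).\tag{2}$$

#### 4.1.3 Insulating the pool

Each cell has one of the following roles, with an associated *rank*.

| Role | Number of cells | Rank |
|---|---|---|
| the *pool* $F$ | $n/4-O(1)$ initially | $r+1$ |
| the *buffer* cell $z_k$, for $1\le k\le r$ | $1$ | $k$ |
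| the *layer* $L_k$, for $0\le k\le r$ | $2^{k+1}$ | $k$ |
| the *spent* cells | none initially | $0$ |

The anchor has rank $0$. We maintain two invariants, both true at time $0$.

> **(I1)** At time $t$, every cell $v$ of rank $\rho$ satisfies $q_v|_\rho=s(t)|_\rho$.
>
> **(I2)** Cells in the same layer have the same state.

In particular, every pool cell is in state $s(t)$.

Let $L_{r+1}$ be any set of $2^{r+2}$ pool cells. Arrange $L_0,\dots,L_{r+1}$ as the levels of two complete binary trees rooted in $L_0$. Both $L_{r+1}$ and the assignment of parents may be changed between rounds.

For $0\le k\le r+1$, a connected graph $H$ is *$k$-framed* if its edges are exactly the following:

1. the path $z_0z_1\cdots z_r$, and one edge from $z_r$ to the pool;
2. an edge from each spent cell to the anchor;
3. all tree edges, except those between $L_{k-1}$ and $L_k$ when $k\ge1$;
4. if $k\ge1$, an edge from each cell of $L_0$ to the anchor;
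5. an arbitrary set of edges between pool cells.

**Lemma 7.** *Playing a framed graph preserves (I2). It preserves (I1) at every cell, except possibly at pool cells with more than four neighbors in $H$.*

*Proof.* Ranks of adjacent vertices differ by at most one, and cells outside the pool have at most three neighbors. Consider a cell of rank $\rho\ge1$ with at most four neighbors. Each of its agents receives five states, counting its own, and all five agree with $s(t-1)$ on the first $\rho-1$ registers. By (R), its new state agrees with $s(t)$ on the first $\rho$ registers.

For $j\le r$, two cells of $L_j$ have the same number of neighbors in each layer and in the pool, and either both or neither are adjacent to the anchor. Their agents thus receive the same multiset of states, which proves (I2). ∎

### 4.2 Driving the estimates apart

**Lemma 8** (Amplification). *Suppose that the invariants hold and that the pool has $m$ cells and spread $S$, with $m$ large in terms of the rule. We can extend the execution and reassign roles so that the invariants hold, the pool has $m-2$ cells, and $L_0$ has spread at least $2^{-p}\kappa mS$.*

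*Proof.* Choose pool cells $a,a'$ with $x_a-x_{a'}=S$. We play $(r+1)$-framed graphs, attaching $z_r$ to a pool cell other than $a$ and $a'$.

As long as $|w_t|<\kappa$, arrange the other pool cells in a path. Attach $z_r$ to one end, and attach $a$ and $a'$ as leaves to the other end. By (2), the difference $x_a-x_{a'}$ is multiplied by $1-w_t\ge1/2$. There are at most $p-1$ such rounds, and they preserve the invariants.

In the first round with $|w_t|\ge\kappa$, join both $a$ and $a'$ to all the other $m-2$ pool cells, and use no other edge within the pool. The difference is multiplied by $1-(m-2)w_t$, whose absolute value is at least $\kappa m/2$.

Only $a$ and $a'$ have more than four neighbors among the pool cells. They end the round in equal states, since they had equal states and the same neighbors. Declare the old cells of $L_0$ spent, remove $a,a'$ from the pool, and set $L_0=\{a,a'\}$. The invariants hold by Lemma 7. ∎

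The rule may now give $a$ and $a'$ very small weights, or isolate them for a long time. Meanwhile, their difference can leak through the links that keep the network connected. The next lemma pairs each such link with a link of the same weight that leads into a small dead end. The difference then cannot disappear without a constant fraction of it showing up in a later layer.

**Lemma 9** (Transfer). *Suppose that the invariants hold and that $L_k$ has spread $g_0>0$, for some $k\le r$. We can extend the execution by finitely many rounds, preserving the roles and the invariants, so that some $L_j$ with $k<j\le r+1$ has spread at least $\sigma=2^{-(r+4)}g_0$.*

*Proof.* Choose $a,a'\in L_k$ with $x_a-x_{a'}=g_0$. Let $b,e$ be the children of $a$, and $b',e'$ those of $a'$. Let $B$ and $B'$ be the subtrees rooted at $b$ and $b'$, down to level $r+1$. Each has at most $2^{r+1}-1$ cells.

Let $H^+$ be the $k$-framed graph in which the pool cells outside $B\cup B'$ form a path, with one end attached to $z_r$. It is connected, because every tree rooted in $L_k$ has a leaf on this path. Let $H^-$ be the same graph with the parents of $b$ and $b'$ exchanged. In both graphs every cell has at most three neighbors, so playing them preserves the invariants.

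By the invariants, all edges between $L_k$ and $L_{k+1}$ have the same weight $\beta$ in a given round. By Lemma 2, this weight is determined before the graph is chosen. Play $H^+$ if $\beta\ge0$ and $H^-$ otherwise.

Suppose, for a contradiction, that $L_{k+1},\dots,L_{r+1}$ all have spread less than $\sigma$, both now and after every such round. Define
$$g=x_a-x_{a'},\qquad h=\sum_{v\in B}x_v-\sum_{v\in B'}x_v,\qquad y_b=x_b-x_{b'},\qquad y_e=x_e-x_{e'}.$$
Then $|y_b|,|y_e|\le\sigma$ at all times. Pairing the cells of $B$ and $B'$ level by level also gives $|h|\le|B|\sigma$.

The only neighbors of $a$ and $a'$ are their children. A single edge leaves each of $B$ and $B'$, and the contributions of their internal edges to $h$ cancel because weights are symmetric. By (2), the changes in one round are therefore
$$
\begin{aligned}
\text{under }H^+:&\qquad \Delta h=\beta\,(g-y_b), &\Delta g&=-\beta\,(2g-y_b-y_e),\\
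\text{under }H^-:&\qquad \Delta h=-\beta\,(g+y_b), &\Delta g&=-\beta\,(2g+y_b-y_e).
\end{aligned}
$$
When $g\ge0$, both cases give $\Delta h\ge|\beta|(g-\sigma)$ and $\Delta g\ge-|\beta|(2g+2\sigma)$. Hence
$$\Delta(g+3h)\ge|\beta|\,(g-5\sigma).\tag{3}$$

Initially $g\ge5\sigma$. If this has held before each round so far, then by (3) the quantity $g+3h$ has not decreased, so that
$$g\ge g_0-6|B|\sigma\ge\big(8\cdot2^{r+1}-6(2^{r+1}-1)\big)\sigma\ge5\sigma .$$
By induction, $x_a-x_{a'}\ge5\sigma$ forever. We have built a dynamic graph in $\mathcal G$ on which the rule does not reach consensus, a contradiction. ∎

### 4.3 Slowing the recovery

It remains to keep the spread from decaying quickly, although the rule is free to raise its weights again.

**Lemma 10.** *Suppose that the invariants hold at time $t_1$, and that the pool has spread $S$ and at least $m=8\ell+1$ cells, where $\ell\ge1$. We can continue the execution so that, for all $t\ge0$,*
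$$\operatorname{diam}\boldsymbol x(t_1+t)\ge\frac Sm\Big(1-\frac{16\pi^2}{m^3}\Big)^t .$$

*Proof.* Keep $m$ pool cells, including two that realize the spread. Declare the other pool cells and all cells of $L_0,\dots,L_r$ spent. Number the pool by $\mathbb Z_m$, and let
$$\psi=\sum_{v\in\mathbb Z_m}\sin(2\pi v/m)\,x_v .$$
Place the two extreme cells at positions $\pm2\ell$. Exchanging them changes $\psi$ by $2S\sin(4\pi\ell/m)\ge S$ in absolute value, so one of the two placements gives $|\psi|\ge S/2$. Fix that placement. Since the sines sum to zero, we always have $|\psi|\le\frac m2\operatorname{diam}\boldsymbol x$.

We use three communication graphs, all connected and invariant under rotation.

- $R$ is the lift of the graph formed by the ring $\mathbb Z_m$, the path $z_0\cdots z_r$, an edge from $z_r$ to cell $0$, and the spent cells as leaves on the anchor.
- $K$ is the lift of the complete graph on all the cells and the anchor.
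- $K'$ is obtained from $K$ by replacing the edges between pool agents. In $K'$, agents $(u,\alpha)$ and $(v,\alpha')$ of the pool are adjacent exactly when $u-v\in\{\pm1,\dots,\pm\ell\}$.

*States.* We claim that the pool cells keep a common state, and that each $z_k$ agrees with it on the first $k$ registers. This holds at time $t_1$ by (I1).

Under $R$, an agent in a cell of rank $\rho\ge1$ receives five states, all of which agree with the pool state on the first $\rho-1$ registers. So does every pool agent, and (R) preserves the claim.

Under $K$ and $K'$, each pool agent has $m-1$ proper neighbors in the pool. Consequently, all agents of all cells receive the same multiset: the state of the anchor, one state for each cell outside the pool, and $m$ copies of the pool state. Again (R) preserves the claim.

*Estimates.* In a given round, let $w$ be the weight between two pool cells. Let $W$ be the sum of the weights that a pool cell would give to the anchor and to all the cells outside the pool. Then $\psi$ is multiplied by
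$$
1-\big(2-2\cos(2\pi/m)\big)w\ \text{ under }R,\qquad
1-W-mw\ \text{ under }K,\qquad
1-W-\lambda w\ \text{ under }K',
$$
where
$$\lambda=8\sum_{\tau=1}^{\ell}\big(1-\cos(2\pi\tau/m)\big)\le8\ell\,\big(1-\cos(\pi/4)\big)\le m/2 .$$
To see this, note that the vector of sines is an eigenvector of every symmetric circulant matrix. Under $R$, outside estimates enter the pool only at cell $0$, whose coefficient in $\psi$ is zero. Under $K$ and $K'$, they add the same amount to every pool cell, which leaves $\psi$ unchanged.

If $w\le4/m$, use $R$, whose factor is at least $1-16\pi^2/m^3$. If $w>4/m$, the factors of $K$ and $K'$ differ by $(m-\lambda)w>2$. One of them then has absolute value greater than $1$, and we use that graph. Thus $|\psi|\ge\frac S2(1-16\pi^2/m^3)^t$ at time $t_1+t$. ∎

### 4.4 Proof of the theorem

Give input $1$ to the four agents of one pool cell, and $0$ to all other agents. The pool has spread $1$, and $\operatorname{diam}\boldsymbol\mu=1$.

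A *stage* applies Lemma 8 once and then Lemma 9 at most $r+1$ times, until the spread has reached $L_{r+1}\subseteq F$. A stage that starts with $m$ pool cells removes two of them. It multiplies the spread of the pool by at least $\theta m$, where
$$\theta=\kappa\,2^{-p-(r+1)(r+4)}$$
does not depend on $n$. The buffer and the layers $L_1,\dots,L_r$ are reused in every stage.

Run $\lfloor n/20\rfloor$ stages, ending at some time $t_1$. For large $n$, the pool always has at least $n/4-n/10-O(1)\ge n/7$ cells. Its final spread is therefore
$$S\ge(\theta n/7)^{\lfloor n/20\rfloor}\ge n^{n/21},$$
again for large $n$.

Now apply Lemma 10 with $n/8\le m\le n$. Since $1-y\ge\exp(-2y)$ for $0\le y\le1/2$, we obtain
$$\operatorname{diam}\boldsymbol x(t_1+t)\ge n^{n/22}\exp(-Ct/n^3)\qquad\text{for all }t\ge0,\tag{4}$$
with the absolute constant $C=32\pi^2\cdot8^3$.

Taking $t=0$ in (4) gives $\mathrm{Ov}_n\ge n^{n/22}$. Moreover, the right-hand side exceeds $\varepsilon$ whenever
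$$t<\frac{n^3}{C}\Big(\frac{n\log n}{22}+\log\frac1\varepsilon\Big).$$
The theorem follows with $c=1/(22C)$. ∎

### 4.5 Differentiable updates

Keep the states as before, but let the new estimate be any function of the agent's own pair $(q_i,x_i)$ and of the multiset of pairs it receives.

**Corollary 11.** *Suppose that such a rule has finite memory, finite reach, and $T_n(\varepsilon)<\infty$ for all $n$ and $\varepsilon$. Suppose also that the update map of every round fixes constant vectors, preserves sums, and is differentiable at $\boldsymbol 0$. Then the two inequalities of Theorem 4 hold for all large $n$.*

*Proof.* We linearize, as in [11]. The Jacobian of an update at $\boldsymbol0$ has row and column sums equal to $1$. For $j\ne i$, its entry $(i,j)$ vanishes unless $j$ is a neighbor of $i$, and then depends only on $q_i$, $q_j$ and $M_i$. These Jacobians thus define a learning rule with the same states.

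By the chain rule, the estimates of that rule on input $\boldsymbol\mu$ are $\lim_{\eta\to0}\eta^{-1}\boldsymbol x(t)$, where $\boldsymbol x(t)$ is produced by the original rule on input $\eta\boldsymbol\mu$. Its convergence time and overshoot are therefore at most those of the original rule. In particular it solves average consensus, and Theorem 4 applies. ∎

## 5 Lifting either restriction

We now show that Theorem 4 fails without finite reach, and also without finite memory. Both rules below have symmetric weights, so they preserve the average. In the proofs we normalize the input to have mean $0$ and diameter $1$, so that $\|\boldsymbol\mu\|_\infty\le1$.

### 5.1 Unbounded reach

Keep the weights $w(q,q')=1/\max(q,q')$, and flood the parameter. Set $q_i(0)=1$ and
$$q_i(t)=\max\Big(2^{\lceil\log_2 2d_i(t)\rceil},\ \max_{j\in N_i(t)}q_j(t-1)\Big).$$
The state is a power of two smaller than $4n$, so this rule has finite memory.

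**Proposition 12.** *This rule solves average consensus over $\mathcal G$, with $\mathrm{Ov}_n\le8n$ and $T_n(\varepsilon)=O(n^3\log(n/\varepsilon))$.*

*Proof.* We first show that
$$|x_i(t)|\le q_i(t)\,\|\boldsymbol x(t_0)\|_\infty\qquad\text{for all }t\ge t_0.\tag{5}$$
Let $X=\|\boldsymbol x(t_0)\|_\infty$, and argue by induction on $t$. If $\sum_{j\ne i}a_{ij}(t)\le1$, then $x_i(t)$ is a convex combination of the received estimates, and (5) follows from $q_i(t)\ge q_j(t-1)$. Otherwise,
$$|x_i(t)|\le X\sum_{j\ne i}a_{ij}(t)\big(q_i(t-1)+q_j(t-1)\big)\le2d_i(t)X\le q_i(t)X .$$
This proves (5), and the bound on the overshoot follows.

For a power of two $Q$, let $\tau_Q=\lceil Qn^2\log(32n^3/\varepsilon)\rceil$. Suppose that $\max_iq_i$ stays equal to $Q$ through $n+\tau_Q$ rounds. All degrees in these rounds are at most $Q/2$. By connectivity, every agent holds $Q$ after the first $n$ of them.

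By (5) and Lemma 1, at the end of this interval we have $\|\boldsymbol x\|_\infty\le4n^{3/2}\exp(-\tau_Q/(Qn^2))\le\varepsilon/(8n)$. By (5) again, the diameter never exceeds $\varepsilon$ afterwards.

Since $\max_iq_i$ is nondecreasing, some such interval ends by round $\sum_Q(n+\tau_Q+1)$, where the sum runs over the powers of two below $4n$. This sum is $O(n^3\log(n/\varepsilon))$. ∎

### 5.2 Unbounded memory

Let each agent store the round number and its largest past degree, initially $1$. This rule has reach $0$. Divide time into phases, where phase $k\ge1$ lasts $8^k$ rounds. During phase $k$, an agent is *active* as long as its largest past degree is at most $2^{k-1}$. A link has weight $2^{-k}$ if both its ends are active at the start of the round, and weight $0$ otherwise.

**Proposition 13.** *This rule solves average consensus over $\mathcal G$, with $T_n(\varepsilon)=O(n^3\log^3(n/\varepsilon))$.*

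*Proof.* Let $X=\|\boldsymbol x\|_\infty$ at the start of a phase. An agent that remains active through a round takes a convex combination of estimates of active agents. Active agents therefore stay in $[-X,X]$. An agent that becomes inactive moves by at most $(n-1)2^{-k}\cdot2X$, and then stays fixed until the phase ends. So a phase multiplies $\|\boldsymbol x\|_\infty$ by at most $n$.

At most $\log_2 2n$ phases have $2^k<2n$, and after them $\|\boldsymbol x\|_2\le\sqrt n\,n^{\log_22n}$. In all later phases every agent is active. By Lemma 1, the Euclidean norm no longer increases, and phase $k$ multiplies it by at most $\exp(-4^k/n^2)$.

Precision $\varepsilon$ is thus reached permanently by the end of a phase with $4^k=O(n^2\log^2(n/\varepsilon))$. This takes $O(8^k)=O(n^3\log^3(n/\varepsilon))$ rounds. ∎

## 6 Discussion

The analysis of MaxMetropolis in [5] combines an amplification by $n^{O(n)}$ with a recovery at rate $n^{-3}$. Both effects occur in a single execution, and they occur for every correct learning rule of finite memory and finite reach. Within this class, more elaborate learning gains at most a constant factor in worst-case time. The overshoot also bears on space: MaxMetropolis learns only $O(\log n)$ bits, yet on binary inputs the integer part of an estimate can need $\Omega(n\log n)$ bits.

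The proof indicates what a faster learning rule must do. Finite memory entered only through Lemma 6. A correct rule that beats the bound must therefore either relay information over unboundedly many links, or use arbitrarily small weights for arbitrarily long stretches, even on a fixed network of five agents. The two rules of Section 5 realize these two options.

Theorem 4 does not cover states that depend on the estimates, nor rules such as MaxWeight [5] that do not preserve the average. Its threshold $n_0$ also depends on the reach. It remains open how fast the reach must grow with the size of the network before a finite-memory rule can beat quartic time.
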